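# Converses of the S-Lemma for Moment Robust Least Squares with Rotation Invariant or Smooth Supports

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which supports allow the semi-infinite constraint of moment robust least squares to be written exactly with finitely many semidefinite, exponential and power cones. Ellipsoids allow this by the S-lemma. We prove two converses. (1) Suppose the support is a convex body invariant under orthogonal transformations of the observations, and the observations outnumber the regressors by at least 13. Then an exact formulation exists if and only if the support is a weighted Frobenius ball. (2) Suppose the support is any convex body with analytic boundary in dimension at least 1038. If an exact formulation exists, then every interior point lies on a section of codimension at most 1034 that is exactly an ellipsoid. Both results are unconditional and apply to formulations of any size.

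## 1 Introduction

The least squares problem asks for a vector $\mathbf{x}$ minimizing $\|\mathbf{A}\mathbf{x}-\mathbf{b}\|^2$, where $\mathbf{A}\in\mathbb{R}^{m\times n}$. In applications the data carry an error $\xi=[\xi_{\mathbf A},\xi_{\mathbf b}]\in\mathbb{R}^{m\times(n+1)}$ whose distribution is only partly known. We regard $\xi$ as a vector in $\mathbb R^N$, $N=m(n+1)$. Mehrotra and Zhang [16] propose the model

$$\min_{\mathbf x} r(\mathbf x),\qquad r(\mathbf x):=\max_{\nu\in\mathscr P}\ \mathbb E_\nu\|(\mathbf A+\xi_{\mathbf A})\mathbf x-(\mathbf b+\xi_{\mathbf b})\|^2. \tag{1.1}$$

In the moment robust least squares (MRLS) problem, $\mathscr P$ consists of the distributions on a compact support $S$ that satisfy given constraints on the first two moments. Duality gives a problem in $\mathbf x$ and a quadratic polynomial $f$, whose only difficult constraint is

$$f(\xi)\ge\|(\mathbf A+\xi_{\mathbf A})\mathbf x-(\mathbf b+\xi_{\mathbf b})\|^2\quad\text{for all }\xi\in S. \tag{1.2}$$

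In [16] the support is a Frobenius ball, and (1.2) is checked by solving a trust region subproblem. By the S-lemma [19], it is then also a linear matrix inequality. The ball, however, is only one of the error bounds in use. El Ghaoui and Lebret [13] also consider the spectral norm, Chandrasekaran et al. [10] bound $\xi_{\mathbf A}$ and $\xi_{\mathbf b}$ separately, and Xu et al. [23] bound each column. One would like to know which supports can take the place of the ball.

We call a set *conic representable* if it has the form $\{e:\exists v,\ M(e,v)\in\mathcal K\}$. Here $M$ is affine, and $\mathcal K$ is a finite product of positive semidefinite cones and three-dimensional exponential and power cones. Linear and second order cone constraints are included. We call a support $S$ *representable* if

$$\mathcal Q(S):=\{f:\deg f\le2,\ f\ge0\text{ on }S\} \tag{1.3}$$

is conic representable. Setting $\mathbf x=0$ shows that this is necessary for an exact conic formulation of (1.2). The cone $\mathcal Q(S)$ is dual to the cone of moments of order at most two on $S$, so the question arises in any moment model with a quadratic loss.

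Moment ambiguity with a support constraint is studied by Delage and Ye [11]. Several modifications of the ball are known to be representable. Sturm and Zhang [22] allow one linear cut, Burer and Yang [9] allow non-intersecting cuts, and Burer [7] gives one of the exact formulations for two intersecting balls. Burer and Anstreicher [8] develop relaxations for two general ellipsoids. On the negative side, Scheiderer [21] gives the first convex semialgebraic sets without a semidefinite representation. Fawzi [14] proves the same for separable states, Bodirsky et al. [5] for copositive matrices of order at least five, and Nishijima [17] for copositivity over symmetric cones of rank at least five.

In this paper we start from an unspecified representable support and derive its shape. A convex body is a compact convex set with nonempty interior. We study two classes.

1. Let $m\ge n+13$, and let the convex body $S$ satisfy $OS=S$ for all orthogonal $m\times m$ matrices $O$. Then $S$ is representable if and only if $S=\{\xi:\|\xi W\|_F\le1\}$ for an invertible $W$ (Theorem 1). No smoothness is assumed. The class contains all the error bounds mentioned above.
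2. Let $N\ge1038$, and let $S$ be a representable convex body with real analytic boundary. Then every interior point lies on an affine subspace of codimension at most 1034 that meets $S$ in an ellipsoid (Theorem 3). No symmetry is assumed.

Both follow from a local obstruction proved in Section 2. They concern the constraint (1.2) itself, and particular moment data can still make (1.1) easy. We also give one instance in which the function $r$ has no conic representation.

## 2 A Local Obstruction to Conic Formulations

In this section we show that representability restricts the third order Taylor term of the boundary. We first turn a conic formulation into sums of squares, and then construct polynomials for which such sums cannot exist.

### 2.1 Factorable Sets

*Definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. The properties we need are listed in the Appendix. A compact definable set $K$ is *factorable* if there are finite-dimensional spaces $U_0,\dots,U_s$ of definable functions on $K$, with $\dim U_j\le3$ for $j\ge1$, such that every quadratic polynomial $f$ positive on $K$ can be written on $K$ as

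$$f=\sum_i g_i^2+\sum_{j=1}^s\psi_j,\qquad g_i\in U_0,\quad 0\le\psi_j\in U_j. \tag{2.1}$$

**Lemma 1**

(a) *Let $E$ be conic representable, let $K$ be compact and definable, and let $(\ell_\xi)_{\xi\in K}$ be a definable family of affine functions nonnegative on $E$. Suppose that every quadratic polynomial positive on $K$ agrees on $K$ with a positive multiple of $\xi\mapsto\ell_\xi(e)$ for some $e\in E$. Then $K$ is factorable.*

(b) *Every representable support is factorable.*

(c) *If $K$ is factorable and $g\in\mathcal Q(K)$, then $K\cap\{g=0\}$ is factorable. In particular, affine sections of $K$ are factorable.*

**Proof** (a) Write $E=\{e:\exists v,\ M(e,v)\in\mathcal K\}$. Let $\mathcal K'$ be the smallest face of $\mathcal K$ containing all feasible values of $M$. It is a product of semidefinite cones and definable cones of dimension at most three. Restrict $(e,v)$ to the affine space on which $M(e,v)\in\operatorname{span}\mathcal K'$. Slater's condition then holds. Conic duality gives $B(\xi)$ in the dual cone of $\mathcal K'$ and $b_0(\xi)\ge0$ such that

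$$\ell_\xi(e)=\langle B(\xi),M(e,v)\rangle+b_0(\xi)$$

on this affine space. We choose $B$ and $b_0$ definably.

Fix a feasible $(e,v)$. A semidefinite block contributes $\|M_i^{1/2}B_i(\xi)^{1/2}\|_F^2$. Let $U_0$ be spanned by $\sqrt{b_0}$ and the entries of the matrices $B_i^{1/2}$. Each other block contributes a nonnegative linear combination of its at most three coordinates of $B$, which span the corresponding $U_j$.

(b) Take $E=\mathcal Q(S)$ and $\ell_\xi(f)=f(\xi)$. The set $S$ is definable because it equals $\{\xi:f(\xi)\ge0\ \forall f\in\mathcal Q(S)\}$.

(c) If $f>0$ on $K\cap\{g=0\}$, then $f+Tg>0$ on $K$ for large $T$, by compactness. Restrict the decomposition of $f+Tg$. For a section, let $g$ be the squared distance to the subspace. ■

Let $X$ be a definable analytic submanifold of a factorable set. Call $p\in X$ *regular* if all functions in $U_0,\dots,U_s$ are analytic on $X$ near $p$, and no nonzero germ at $p$ from $U_j|_X$, $j\ge1$, vanishes to order three or more. By Theorems 4 and 5 in the Appendix, regular points are dense in $X$.

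**Lemma 2**

(a) *Let a vector of functions $g^\epsilon$ converge pointwise, as $\epsilon\to0$, to a vector $g$ with linearly independent entries. If $G_\epsilon\succeq0$ and $(g^\epsilon)^TG_\epsilon g^\epsilon$ is pointwise bounded, then $G_\epsilon$ is bounded as $\epsilon\to0$. The same holds for vectors $\gamma_\epsilon$ with $\gamma_\epsilon^Tg^\epsilon$ pointwise bounded.*

(b) *Let $U_0,\dots,U_s$ be finite-dimensional spaces of analytic functions on a ball around $0\in\mathbb R^d$. Assume that for $j\ge1$ no nonzero element of $U_j$ vanishes to order three or more at $0$. If each $f_\epsilon$ has the form (2.1) and $f_\epsilon(\epsilon z)\to F(z)$ for all $z$, then $F$ is a sum of squares of polynomials.*

**Proof** For (a), evaluate at finitely many points at which the values of $g$ form a basis.

For (b), choose a basis $(g_i)$ of each $U_j$ whose lowest order homogeneous parts $g_i^0$ are linearly independent. Then $\epsilon^{-\deg g_i^0}g_i(\epsilon z)\to g_i^0(z)$. The terms of (2.1) are nonnegative, so after rescaling each is pointwise bounded. By (a), their Gram matrices and coefficient vectors converge along a subsequence. The first sum tends to a sum of squares of polynomials. Each $\psi_j$ tends to a nonnegative polynomial of degree at most two, which is also a sum of squares. ■

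### 2.2 Wide Cubic Forms

A cubic form $c$ on Euclidean $\mathbb R^d$ is *wide* if there are a unit vector $e$ and a nonempty open interval $J$ with the following property. For all $\lambda_1,\dots,\lambda_5\in J$ there are $v_1,\dots,v_5$ such that $e,v_1,\dots,v_5$ are orthonormal and

$$c\Big(t_0e+\sum_{j=1}^5t_jv_j\Big)=c(e)t_0^3+t_0\sum_{j=1}^5\lambda_jt_j^2. \tag{2.2}$$

**Proposition 1** *If $c$ is wide, there are $M,\beta>0$ and a quadratic polynomial $R$ such that*

$$F(z)=M(\|z\|^2-1)^2+\beta c(z)+R(z) \tag{2.3}$$

*is positive on $\mathbb R^d$ and is not a sum of squares of polynomials.*

**Proof** We first work with variables $u\in\mathbb R$ and $w\in\mathbb R^5$. Define

$$P=w_1^2+w_3^2+w_4^2,\qquad q=w_1w_2+w_3w_4+w_4w_5,$$

$$\begin{aligned}f_0&=(w_2-uw_1)^2+(w_4-uw_3)^2+(w_5-uw_4)^2+(1+u^2)(1-P)\\&=-2uq+u^2+w_2^2+w_4^2+w_5^2+1-P.\end{aligned}$$

On $D=\{(u,w):P\le1\}$ we have $f_0\ge0$, with equality exactly on the surface

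$$Z=\{P=1,\ w_2=uw_1,\ w_4=uw_3,\ w_5=u^2w_3\}.$$

Let $\Omega$ be the region where $w_1>0$ and $|u|,|w_2|,\dots,|w_5|<1/4$. Consider

$$h_\epsilon=\epsilon^6+w_5^2+4(u-w_2)^2-3\epsilon^2w_4^2+\epsilon^7(1+u^2+\|w\|^2).$$

On $Z$ we have $2(1-w_1)\ge1-w_1^2\ge w_3^2$. The first three terms of $h_\epsilon$ therefore sum to at least

$$\epsilon^6+u^4w_3^2+u^2w_3^4\ge3\epsilon^2u^2w_3^2.$$

Thus $h_\epsilon>0$ on $Z$. Near $(u,w)=(0,1,0,0,0,0)$, the surface has analytic coordinates $(u,w_3)$. With $u=\epsilon s$ and $w_3=\epsilon t$ we get

$$\epsilon^{-6}h_\epsilon\to1+s^4t^2+s^2t^4-3s^2t^2.$$

This is the Motzkin polynomial, which is not a sum of squares [20]. By Lemma 2(b), we can fix $\epsilon$ such that $h=h_\epsilon$ is not a sum of squares of quadratic polynomials on $Z\cap\Omega$.

On $D$ we have $h\ge\epsilon^7(1+u^2+\|w\|^2)-3\epsilon^2$. So $D\cap\{h\le0\}$ is compact, and it is disjoint from $Z$. Hence there are $T,\delta>0$ such that

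$$H:=h+Tf_0\ge\delta(1+u^2)\quad\text{on }D. \tag{2.4}$$

Note that $H=h$ on $Z$, and that $H=-2Tuq+R_0$ with $R_0$ quadratic.

We now transfer $H$ to $c$. For $0<\eta<1$ let $P_\eta=P+\eta(w_2^2+w_5^2)$. Choose linear coordinates $t_1,\dots,t_5$ on the $w$-space such that $P_\eta=\sum t_j^2$ and $q=\sum\kappa_jt_j^2$. Fix $\lambda\in J$, and take $\gamma\in(0,1)$ so small that all $\lambda_j=\lambda-\gamma\kappa_j$ lie in $J$. Put $\theta=\eta\gamma$ and $t_0=\theta u$.

Formula (2.2) identifies the $(u,w)$-space with a subspace $V\subset\mathbb R^d$. Its unit sphere is $V_\eta=\{\theta^2u^2+P_\eta=1\}\subset D$. On $V_\eta$ we have

$$c=\lambda\theta u+(c(e)-\lambda)\theta^3u^3-\gamma\theta uq,$$

and consequently

$$H_\eta:=R_0+\frac{2T}{\gamma\theta}(c-\lambda\theta u)=H+2T(c(e)-\lambda)\,\eta\,\theta u^3.$$

Since $|\theta u|\le1$ on $V_\eta$, (2.4) shows that $H_\eta>0$ there for small $\eta$. Extend the quadratic terms of $H_\eta$ to $\mathbb R^d$ by orthogonal projection onto $V$, and add $M[(\|z\|^2-1)^2+\operatorname{dist}(z,V)^2]$. For large $M$ this gives a positive polynomial $F_\eta$ of the form (2.3).

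Suppose that $F_\eta$ is a sum of squares for all small $\eta$. Then $H_\eta$ is a sum of squares of quadratic polynomials on $V_\eta$. Using the equation of $V_\eta$, we may assume that these polynomials do not contain the monomial $w_1^2$.

Parametrize $V_\eta\cap\Omega$ by $(u,w_2,\dots,w_5)$. As $\eta\to0$, the remaining monomials converge to their restrictions to $\{P=1\}\cap\Omega$. These restrictions are linearly independent, because a quadratic polynomial vanishing there is a multiple of $P-1$. By Lemma 2(a), $H$ is a sum of squares of quadratic polynomials on $\{P=1\}\cap\Omega$. This set contains $Z\cap\Omega$, which contradicts the choice of $h$. ■

### 2.3 The Obstruction

**Proposition 2** *Let $K\subset\mathbb R^N$ be factorable, and let $p$ be a regular point of a definable analytic submanifold $X\subset K$ of dimension $d$. Let $z:\mathbb R^N\to\mathbb R^d$ and $y:\mathbb R^N\to\mathbb R$ be affine maps vanishing at $p$, and let $\phi$ be a quadratic polynomial. Assume that:*

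1. *$z$ is a chart of $X$ at $p$, in which $y=\|z\|^2+O(\|z\|^3)$ and $\phi=c(z)+O(\|z\|^4)$ for a cubic form $c$;*
2. *$y>0$ on $K\setminus\{p\}$;*
3. *if $\xi\in K$ is near $p$ and $\xi'\in X$ is the nearby point with the same $z$, then $\phi(\xi)-\phi(\xi')=y(\xi)-y(\xi')\ge0$.*

*Then $c$ is not wide.*

**Proof** Suppose that $c$ is wide, and take $F$ from Proposition 1. Then $F(\zeta)\ge\delta(1+\|\zeta\|^4)$ for some $\delta>0$. Define the quadratic polynomial

$$f_\epsilon=M(y/\epsilon^2-1)^2+\beta\phi/\epsilon^3+R(z/\epsilon).$$

At the point of the chart with $z=\epsilon\zeta$ and $\|z\|\le\rho$, condition 1 gives

$$|f_\epsilon-F(\zeta)|\le C(\rho+\epsilon)(1+\|\zeta\|^4), \tag{2.5}$$

where $C$ does not depend on small $\rho$ and $\epsilon$. So $f_\epsilon>0$ on a fixed neighborhood of $p$ in $X$ for all small $\epsilon$.

Passing from $\xi'$ to $\xi$ as in condition 3 increases $y/\epsilon^2$ by some $s\ge0$. It changes $f_\epsilon$ by at least $(\beta/\epsilon-2M)s\ge0$. Outside a fixed neighborhood of $p$ in $K$, the term of order $\epsilon^{-4}$ dominates, by condition 2.

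Hence $f_\epsilon>0$ on $K$ for small $\epsilon$, and it has the form (2.1). By (2.5) and Lemma 2(b), $F$ is a sum of squares, a contradiction. ■

At a point where the boundary of a convex body is analytic and has positive Gauss curvature, there are affine coordinates in which the body is locally

$$y\ge\|z\|^2+c(z)+O(\|z\|^4). \tag{2.6}$$

**Corollary 1**

(a) *Let $K$ be a factorable convex body. Every open, analytic, positively curved piece of $\partial K$ has a dense set of points at which $c$ is not wide for any choice of coordinates (2.6).*

(b) *The set $\Sigma=\{(a,b)\in\mathbb R^7\times\mathbb R^7:\|a\|=\|b\|=1\}$ is not factorable.*

**Proof** For (a), apply Proposition 2 at the regular points with $\phi=y-\|z\|^2$.

For (b), suppose that $\Sigma$ is factorable and take $X=\Sigma$. After a rotation, $p=(e_1,e_1)$ is regular. Write $a=(1-t_1,a')$ and $b=(1-t_2,b')$. Take $z=(a',b')$, $y=2t_1+2t_2$ and $\phi=2a_1't_1$. The three conditions hold with $c=a_1'\|a'\|^2$. This form is wide with $J=(0,1)$: let $e$ be the direction of $a_1'$, and choose $v_j$ in the plane of the coordinates $a'_{j+1}$ and $b'_j$. ■

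**Remark.** The factorization in Lemma 1 is that of Gouveia et al. [15]. Combining it with a local sum of squares obstruction is Scheiderer's idea [21], and our analytic formulation follows Fawzi [14]. The additional difficulty here is that quadratic polynomials on a hypersurface produce only the special quartics of the type (2.3), whose cubic part is dictated by the support. Zhu and Cartis [24] study when such quartically regularized cubics are sums of squares. Proposition 1 gives a condition on the cubic part alone under which some are not.

## 3 MRLS with Rotation Invariant Support

In this section we classify the representable supports that are invariant under orthogonal transformations of the observations. The problem reduces to two blocks of variables.

### 3.1 Two Blocks

**Proposition 3** *A factorable convex body $K\subset\mathbb R^7\times\mathbb R^7$ that is invariant under $O(7)\times O(7)$ has the form $\{\alpha\|a\|^2+\beta\|b\|^2\le1\}$.*

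**Proof** Let $C=\{(\|a\|^2,\|b\|^2):(a,b)\in K\}$. This set is closed under decreasing either coordinate within $\mathbb R^2_+$. Its boundary in the open quadrant is a definable curve, and hence a finite union of points and analytic arcs.

*Every arc is straight.* Otherwise some arc contains a graph $s_1=\psi(s_2)$ with $\psi'<0$ and $\psi''\ne0$. Over this graph, $K$ is locally given by $\|a\|^2-\psi(\|b\|^2)\le0$.

The tangent space at $(a,b)$ is the sum of $a^\perp$, $b^\perp$ and the line spanned by

$$\tau=(\psi'a/\|a\|^2,\ b/\|b\|^2).$$

The Hessian of the defining function is block diagonal for this splitting. It is positive definite on the first two summands and, by convexity, nonnegative on the third. Its kernel thus lies in $\mathbb R\tau$.

Consider the factorable section $K'=K\cap\{a_1=b_1\}$, and write $a=(v,\tilde a)$, $b=(v,\tilde b)$. Its boundary points over the graph with $v,\tilde a,\tilde b\ne0$ form a nonempty open analytic piece of $\partial K'$. At these points $\tau$ does not lie in the hyperplane $a_1=b_1$, because $\psi'<0$. So this piece is positively curved.

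Take any point of the piece. After a rotation, $\tilde a$ and $\tilde b$ are positive multiples of the first unit vector. For nearby points write $\tilde a=(\tilde a_1,a'')$ and $\tilde b=(\tilde b_1,b'')$ with $a'',b''\in\mathbb R^5$, and put $\zeta=(v,\tilde b_1)$. The boundary is

$$\begin{aligned}-\tilde a_1&=-\sqrt{\psi(\|\zeta\|^2+\|b''\|^2)-v^2-\|a''\|^2}\\&=h_0(\zeta)+h_1(\zeta)\|a''\|^2+h_2(\zeta)\|b''\|^2+O(\|(a'',b'')\|^4),\end{aligned}$$

where $h_1,h_2>0$ and $h_2/h_1=-\psi'(\|\zeta\|^2)$. This ratio has nonzero gradient. So there is a direction $e$ in the $\zeta$-plane with $\partial_eh_1/h_1\ne\partial_eh_2/h_2$.

Use the second order term as the Euclidean structure, and normalize $e$. Then (2.2) holds for all $\lambda_j$ between these two numbers, with $v_j$ in the plane of $a''_j$ and $b''_j$. The cubic term is thus wide at every point of the piece, contrary to Corollary 1(a).

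*There is no vertex in the open quadrant.* We now know that $C$ is a polygon. Its corners in the open quadrant are convex, because the set of pairs $(\|a\|,\|b\|)$ is convex and squaring is a diffeomorphism of that quadrant. Its other angles are at most $\pi$, so $C$ is convex.

A vertex in the open quadrant would be the only zero in $C$ of an affine function nonnegative on $C$. By Lemma 1(c), a rescaled copy of $\Sigma$ would then be factorable, contrary to Corollary 1(b). Hence $C$ is a triangle. ■

### 3.2 The Classification

**Theorem 1** *Let $n\ge1$ and $m\ge n+13$. Let $S\subset\mathbb R^{m\times(n+1)}$ be a convex body with $OS=S$ for all $O\in O(m)$. The following are equivalent:*

1. *the set of pairs $(\mathbf x,f)$ satisfying (1.2) is conic representable;*
2. *$S$ is representable;*
3. *$S=\{\xi:\|\xi W\|_F\le1\}$ for an invertible matrix $W$.*

**Proof** We have seen that 1 implies 2. Assume 3. By the S-lemma, (1.2) holds if and only if there is $\sigma\ge0$ such that

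$$f(\xi)-\sigma(1-\|\xi W\|_F^2)\ge\|(\mathbf A+\xi_{\mathbf A})\mathbf x-(\mathbf b+\xi_{\mathbf b})\|^2$$

for all $\xi\in\mathbb R^N$. By a Schur complement this is a linear matrix inequality in $(\mathbf x,f,\sigma)$. So 3 implies 1.

Assume 2. The gauge $\|\xi\|_S$ is a norm, and it depends only on $\xi^T\xi$. Take nonzero $z_1,z_2\in\mathbb R^{n+1}$ and a matrix $D$ with at most $n-1$ rows and $\|D\|_S<1$. Matrices are padded with zero rows where needed. Since $m\ge(n-1)+14$, the set

$$\left\{(a,b)\in\mathbb R^7\times\mathbb R^7:\begin{pmatrix}D\\ az_1^T\\ bz_2^T\end{pmatrix}\in S\right\} \tag{3.1}$$

is a section of $S$. By Lemma 1 and Proposition 3 it has the form $\{\alpha\|a\|^2+\beta\|b\|^2\le1\}$.

Let $|z|=\|e_1z^T\|_S$. With $D=0$ we find that $\xi^T\xi=z_1z_1^T+z_2z_2^T$ implies $\|\xi\|_S^2=|z_1|^2+|z_2|^2$. The vectors $(z_1\pm z_2)/\sqrt2$ give the same matrix $\xi^T\xi$. Hence $|\cdot|$ satisfies the parallelogram law. After a linear change of the columns, it is the Euclidean norm.

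It remains to show that $\|\xi\|_S=\|\xi\|_F$. We use induction on the rank $k$, the case $k\le1$ being clear. Let

$$\xi^T\xi=\sum_{i=1}^ks_iz_iz_i^T$$

with orthonormal $z_i$, $s_i>0$ and $\sum s_i=1$. Let $D$ have the rows $\sqrt{s_i}z_i^T$, $i\ge3$. By induction, $\|D\|_S<1$. Setting $a=0$ or $b=0$ in (3.1) and using the induction hypothesis again gives $\alpha=\beta=1/(s_1+s_2)$. Taking $\|a\|^2=s_1$ and $\|b\|^2=s_2$, we obtain $\|\xi\|_S=1$. ■

In particular, for $m\ge n+13$ the multiples of the Frobenius norm are the only unitarily invariant norms with representable balls. The spectral norm, the nuclear norm and every other Schatten norm are excluded.

### 3.3 A Single Instance

The obstruction can reach the objective of (1.1), even when all data are fixed.

**Corollary 2** *There are data $\mathbf A,\mathbf b$ and a singular matrix $\mathbf Q\succeq0$ for which the epigraph of $r$ is not conic representable, where*

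$$\mathscr P=\{\nu:\ \mathbb E_\nu[\xi\xi^T]\preceq\mathbf Q,\ \ \|\xi_{\mathbf A}\|_F^2\le28\text{ and }\|\xi_{\mathbf b}\|\le1\text{ almost surely}\}.$$

**Proof** Let $m=21$ and $\mathbf x=(X,g)\in\mathbb R^{14\times14}\times\mathbb R^{14}$. Set $\mathbf A\mathbf x=(g,0)$ and $\mathbf b=0$. For $\delta=(a,b)\in\mathbb R^7\times\mathbb R^7$, define $\xi(\delta)$ by $\xi_{\mathbf A}\mathbf x=(X\delta,0)$ and $\xi_{\mathbf b}=(0,b)$. Then $\|\xi_{\mathbf A}\|_F^2=14\|\delta\|^2$.

Let $\mathbf Q$ be 29 times the orthogonal projector onto the range of $\delta\mapsto\xi(\delta)$. Given the norm bounds, the moment constraint says exactly that $\nu$ is carried by this range. Thus

$$r(X,g)=\max\{\|X\delta+g\|^2+\|b\|^2:\|\delta\|^2\le2,\ \|b\|\le1\}.$$

At $(I,0)$ the maximum is 3, and it is attained exactly on $\Sigma$. For $\delta\in\Sigma$, the affine function

$$\ell_\delta(X,g,t)=t+1-2\delta^T(X\delta+g)$$

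is nonnegative on the epigraph, because $\|v\|^2\ge2\delta^Tv-2$ for all $v$.

Let $f(\delta)=\tau-2\delta^T(H\delta+g)$ be positive on $\Sigma$. By Danskin's theorem, $(I+sH,sg,3+s\tau)$ lies in the epigraph for small $s>0$. The value of $\ell_\delta$ at this point is $sf(\delta)$. If the epigraph were conic representable, Lemma 1(a) would contradict Corollary 1(b). ■

**Remark.** Theorem 1 does not rest on computational hardness. With separate bounds on $\xi_{\mathbf A}$ and $\xi_{\mathbf b}$, checking (1.2) is a quadratic program with two quadratic constraints. Bienstock [1] solves such programs to any precision in polynomial time. So a separation oracle of the kind used in [16] remains available although no conic formulation exists.

## 4 MRLS with Smooth Support

In this section we drop the symmetry. We show that the cubic term in (2.6) involves only a bounded number of variables, up to a multiple of $\|z\|^2$. We then integrate this condition. Throughout, $d=N-1$, and $c(\cdot,\cdot,\cdot)$ is the symmetric trilinear form with $c(z,z,z)=c(z)$.

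### 4.1 Cubic Forms That Are Not Wide

**Lemma 3** *Let $d\ge44$. If $c$ is not wide, then for every $e$ the form $c(e,\cdot,\cdot)$ has an eigenvalue of multiplicity at least $d-42$.*

**Proof** Let $\|e\|=1$, and let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $q=3c(e,\cdot,\cdot)$. Suppose that $J=(\mu_{d-21},\mu_{22})$ is nonempty, and take $\lambda_1,\dots,\lambda_5\in J$. Pair the 22 top eigenvectors with the 22 bottom ones. A suitable unit vector from the span of each pair gives a 22-dimensional subspace $V_j$ on which $q(v,v)=\lambda_j\|v\|^2$.

To obtain (2.2), we need unit vectors $v_j\in V_j$ satisfying

$$c(v_i,v_j,v_k)=0\quad(i\le j\le k),\qquad v_i^Tv_j=q(v_i,v_j)=0\quad(i<j),\qquad e^Tv_i=c(e,e,v_i)=0.$$

Each equation is even or odd in each vector, and is odd in at least one. A given vector occurs oddly in $11+8+2=21$ equations.

The equations define a section of a sum of real line bundles over $(\mathbb{RP}^{21})^5$. Its top Stiefel–Whitney class lies in $\mathbb F_2[x_1,\dots,x_5]/(x_1^{22},\dots,x_5^{22})$. It is a product of nonzero linear forms and has degree 21 in each variable, so it is nonzero. The section therefore has a zero, and $c$ is wide. This contradiction gives $\mu_{22}=\mu_{d-21}$. ■

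**Corollary 3** *For $N\ge46$ and $1<p<\infty$, $p\ne2$, the $\ell_p$ ball in $\mathbb R^N$ is not representable.*

**Proof** Take a boundary point $\xi$ with positive entries, and use $-\xi$ as the direction of $y$. On the tangent hyperplane, the second and third order terms are nonzero multiples of $\sum\xi_i^{p-2}z_i^2$ and $\sum\xi_i^{p-3}z_i^3$. Choose a tangent vector $e$ with distinct ratios $e_i/\xi_i$. By interlacing, every eigenvalue of $c(e,\cdot,\cdot)$ has multiplicity at most two. This contradicts Corollary 1(a) and Lemma 3. ■

**Lemma 4** *Let $d>126$, and let $c$ satisfy the conclusion of Lemma 3. Denote the eigenvalue of high multiplicity by $\mu(e)$. Then $\mu$ is linear. For $c'=c-3\mu(z)\|z\|^2$, the space*

$$L=\{v:c'(v,\cdot,\cdot)=0\}$$

*has codimension at most 1034.*

**Proof** The function $\mu$ is homogeneous. The matrix $(\mu(e+e')-\mu(e)-\mu(e'))I$ has rank at most 126, so it is zero. Thus $\mu$ is linear, and every $c'(e,\cdot,\cdot)$ has rank at most 44.

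Choose $e_0$ for which this rank is largest, and let $W$ be the kernel of $c'(e_0,\cdot,\cdot)$. For any $e$ and small $s$, the Schur complement of $c'(e_0+se,\cdot,\cdot)$ on $W$ must vanish. Its first order term gives $c'(e,W,W)=0$. Hence $L$ contains every $v\in W$ with $c'(v,W^\perp,W^\perp)=0$. These vectors form a subspace of codimension at most $44+\binom{45}{2}=1034$. ■

### 4.2 Quadric Sections

We call a family of affine subspaces $A_p$ *meromorphic* if, near each parameter value, the Plücker coordinates of the span of $\{1\}\times A_p$ can be taken to be quotients of analytic functions.

**Theorem 2** *Let $N\ge1038$, and let $S\subset\mathbb R^N$ be a representable convex body. Let $V$ be a connected open analytic piece of $\partial S$ whose Gauss curvature is not identically zero. There is $k\le1034$ with the following property. Each $p$ in a dense open subset of $V$ lies on an affine subspace $A_p$ of codimension $k$, transversal to $V$, such that $V\cap A_p$ agrees near $p$ with a nonsingular quadric in $A_p$. The family $A_p$ is meromorphic on $V$.*

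**Proof** Near any point, write $V$ as the graph $p(t)=(t,h(t))$ of a convex analytic function on a ball. Let $\mathbb F$ be the field of quotients of analytic functions on this ball. Below, $t$ avoids the zero set of a nonzero analytic function, which we enlarge finitely many times.

Use the coordinates $z$, the displacement from $t$, and $y$, the height above the tangent hyperplane at $p(t)$. On $V$ we have $y=P_t(z)+c_t(z)+O(\|z\|^4)$, with $P_t$ positive definite. By Corollary 1(a), Lemma 3 and continuity, Lemma 4 applies to $c_t$ in the Euclidean structure $P_t$. It gives $\mu_t$, $c'_t$ and $L_t$.

A root of multiplicity greater than $d/2$ of a polynomial of degree $d$ comes from a linear factor in its squarefree factorization. Hence $\mu_t$ has coefficients in $\mathbb F$. So does $c_t'$, and $L_t$ has a basis over $\mathbb F$. Let $k=\operatorname{codim}L_t$, so that $\dim L_t\ge3$.

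Changing the direction of $y$ adds a multiple of $P_t$ to $c_t$ and leaves $c_t'$ unchanged. So $L_t$, viewed as a subspace of the tangent space, does not depend on the chart. In particular, $k$ is the same throughout $V$.

*Step 1: a family of quadrics.* For $\kappa\in\mathbb F$, to be chosen below, define the quadratic polynomial

$$Q_t=y-P_t(z)-3\mu_t(z)y-\kappa(t)y^2$$

on $\mathbb R^N$. Its homogenization is nonsingular. On $V$ it has an expansion $c'_t+E_4+E_5+\cdots$, where $E_j$ is a form of degree $j$ in $z$.

Let a dot denote differentiation in $t$ along a vector $v$, and let $D_v$ denote differentiation in $z$. Differentiating the expansion of $Q_t(p(t+z))$ gives

$$\dot Q_t(p(t+z))=-D_vc_t'+(\dot c_t'-D_vE_4)+(\dot E_4-D_vE_5)+\cdots. \tag{4.1}$$

For $v\in L_t$ the first term is zero. The quadratic polynomials vanishing to third order on $V$ at $p(t)$ are spanned by $Q_t$, the $yz_i$ and $y^2$. Hence

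$$\dot Q_t=\alpha_vQ_t+y\,\ell_v(z)+\gamma_vy^2 \tag{4.2}$$

for a linear form $\ell_v$ and scalars $\alpha_v,\gamma_v$.

*Step 2: for suitable $\kappa$, both $\ell_v$ and $\gamma_v$ vanish.* We use the following fact about a form $g$ of positive degree on $L_t$:

$$\text{if }i\ge1\text{ and }P_t^i\text{ divides every }D_vg,\text{ then }P_t^{i+1}\text{ divides }g. \tag{4.3}$$

Indeed, Euler's identity gives $g=P_t^ig_1$. Differentiating shows that $P_t$ divides $g_1D_vP_t$, and $P_t$ is irreducible on $L_t$.

Let $I_t$ be the ideal of $L_t$. Since $c'_t\in I_t^3$ for all $t$, we have $\dot c_t'\in I_t^2$. Comparing the cubic terms of (4.1) and (4.2) gives

$$D_vE_4\equiv-\ell_vP_t\pmod{I_t^2},\qquad v\in L_t. \tag{4.4}$$

By (4.3), $E_4$ is a scalar multiple of $P_t^2$ on $L_t$. We choose $\kappa\in\mathbb F$ so that this scalar is zero. Then $E_4\in I_t$, and (4.4) gives $\ell_v\in I_t$.

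Take linear coordinates $(w,z_1,\dots,z_k)$ with $L_t=\{z_1=\dots=z_k=0\}$. Modulo $I_t^2$ we can write $E_4\equiv\sum z_ig_i(w)$ with cubic forms $g_i$. By (4.4) and (4.3), each $g_i$ is divisible by $P_t^2$, and so is zero. Thus $\ell_v=0$ and $E_4\in I_t^2$.

This holds for all $t$, so $\dot E_4\in I_t$. The quartic terms of (4.1) and (4.2) now give $-D_vE_5=\gamma_vP_t^2$ on $L_t$. By (4.3), the quintic $E_5$ vanishes on $L_t$. Hence $\gamma_v=0$.

*Step 3: the sections.* By (4.1) and Step 2, the differential of the map $t\mapsto[Q_t]$ to projective space has kernel exactly $L_t$. By the constant rank theorem, locally

$$Q_t=\omega(t)Q^{s(t)},$$

where $\omega\ne0$ and $s$ is a submersion to $\mathbb R^k$. Fix a connected fiber $\Lambda$ of $s$. Along it, the polynomials $Q=Q^s$ and $Q_i=\partial Q^s/\partial s_i$ are constant, and $Q$ vanishes on $p(\Lambda)$.

At $t\in\Lambda$ choose $u_1,\dots,u_k$ with $ds(u_i)=e_i$. By (4.1), on $V$ we have

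$$Q_i=-\omega(t)^{-1}D_{u_i}c_t'(z)+O(\|z\|^3).$$

So $Q_i$ vanishes at $p(t)$, and $\nabla Q_i=\lambda_i\nabla Q$ there for some $\lambda_i$. The homogenization of $R_i=Q_i-\lambda_iQ$ is singular, while that of $Q$ is not. This leaves finitely many possible values of $\lambda_i$. By continuity, $\lambda_i$ is constant on $\Lambda$.

It follows that $p(\Lambda)$ lies in the affine subspace

$$A=\{\xi:\nabla R_i(\xi)=0,\ i=1,\dots,k\}.$$

On the tangent hyperplane at $p(t)$ we have $R_i=-\omega^{-1}D_{u_i}c_t'$. A tangent direction $v$ of $V$ that is parallel to $A$ therefore satisfies $c_t'(u_i,v,\cdot)=0$ for all $i$. The $u_i$ span a complement of $L_t$, so $v\in L_t$. Hence $\dim A\le\dim\Lambda+1$.

The tangent hyperplane meets $S$ only at $p(t)$, so it does not contain $A$. Thus $A$ is transversal and has codimension $k$. Near $p(t)$ the manifolds $V\cap A$, $p(\Lambda)$ and $A\cap\{Q=0\}$ coincide. The last is a nonsingular quadric, because it has positive curvature at $p(t)$.

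Finally, the direction space of $A$ is spanned by $Dp(t)L_t$ and $\partial_v\partial_vp(t)$, where $v$ is a nonzero vector field in $L_t$ with coefficients in $\mathbb F$. So the family is meromorphic. ■

### 4.3 Ellipsoids through a Given Point

Theorem 2 does not say where the sections lie, and they might all be shallow. A degree argument rules this out.

**Theorem 3** *Let $N\ge1038$, and let $S\subset\mathbb R^N$ be a representable convex body with real analytic boundary. Then every interior point of $S$ lies on an affine subspace $A$ of codimension at most 1034 such that $S\cap A$ is an ellipsoid.*

**Proof** The boundary is connected, and it is positively curved at a point farthest from the origin. So Theorem 2 applies with $V=\partial S$.

Each $A_p$ meets the interior of $S$. Hence $\partial S\cap A_p$ is a compact connected analytic hypersurface in $A_p$. It shares an open piece with a nonsingular quadric, and so it is a connected component of that quadric. A nonsingular quadric of positive dimension with a compact component is the boundary of an ellipsoid. Thus $S\cap A_p$ is an ellipsoid.

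By Theorem 6 in the Appendix, there are a compact analytic $d$-manifold $\mathcal M$ and an analytic map $\pi:\mathcal M\to\partial S$ with two properties. The map $\pi$ is an isomorphism over a dense open set whose preimage is dense. The family $A_{\pi(\omega)}$ extends to an analytic family $A(\omega)$ on all of $\mathcal M$. By continuity $\pi(\omega)\in A(\omega)$, so every $A(\omega)$ is an affine subspace.

The map $\omega\mapsto A(\omega)$ has rank at most $k$ on a dense open set, since $A_p$ is constant along the fibers $\Lambda$. It therefore has rank at most $k$ everywhere.

Let $o$ be an interior point, and suppose that no $A(\omega)$ contains it. Let $\pi'(\omega)$ be the orthogonal projection of $o$ onto $A(\omega)$. The segment from $\pi(\omega)$ to $\pi'(\omega)$ lies in $A(\omega)$, so it avoids $o$. Hence the maps

$$\frac{\pi-o}{\|\pi-o\|}\qquad\text{and}\qquad\frac{\pi'-o}{\|\pi'-o\|}$$

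from $\mathcal M$ to the unit sphere are homotopic. The first has degree one modulo 2. The second has rank at most $k<d$. By Sard's theorem it is not surjective, and so it has degree zero. This is a contradiction.

Thus $o\in A(\omega)$ for some $\omega$. This subspace meets the interior of $S$ and is a limit of subspaces $A_p$. Its section is a nondegenerate limit of ellipsoids, and hence an ellipsoid. ■

**Corollary 4** *Let $S$ be as in Theorem 3, with $S=-S$. There is an ellipsoid $\mathcal E$ with $\mathcal E\subset S\subset C\mathcal E$, where $C$ is an absolute constant.*

**Proof** Apply Theorem 3 at the origin, obtaining $A$ of codimension $k$. Lift an Auerbach basis of $\mathbb R^N/A$ to vectors $v_i$ with $\|v_i\|_S=1$, and let $f_i$ be the dual functionals, which have norm one. Then

$$|\xi|^2=\Big\|\xi-\sum f_i(\xi)v_i\Big\|_S^2+\sum f_i(\xi)^2$$

is a quadratic form, and $(k+1)^{-1/2}\|\xi\|_S\le|\xi|\le(k+2)\|\xi\|_S$. ■

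**Remark.** For semidefinite formulations, a $C^\infty$ boundary is enough in Theorem 3. The support is then semialgebraic, and $C^\infty$ semialgebraic functions are analytic [4, Section 8.1]. When $k=0$, Steps 1 and 2 above reduce to the classical theorem of Maschke, Pick and Berwald that a nondegenerate hypersurface with vanishing cubic form is a quadric [18]. The use of odd degree in Lemma 3 is in the spirit of Birch [3].

## 5 Concluding Remarks

We have studied which supports give an exact conic formulation of the MRLS constraint. Among rotation invariant convex bodies with $m\ge n+13$, only the weighted Frobenius balls do. A representable convex body with analytic boundary and $N\ge1038$ has ellipsoidal sections of bounded codimension through all its interior points.

Theorem 3 gives a necessary condition only, and its constant has not been optimized. We do not know whether the codimension can be reduced to zero in high dimension. The simplest undecided case is a smooth convex body of revolution that is not an ellipsoid, to which our obstruction does not apply.

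## 6 Appendix

We collect three known results used above.

**Theorem 4 (van den Dries and Miller [12])** *The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal and has analytic cell decomposition.*

We use the following standard consequences. The definable sets include the semialgebraic sets and the exponential and power cones. They are closed under Boolean operations and projections. A definable family of nonempty sets has a definable selection. A definable curve is a finite union of points and analytic arcs. A definable function on a definable analytic manifold is analytic on a dense open subset.

**Theorem 5 (generalized Wronskians, see [6])** *Let $g_1,\dots,g_s$ be linearly independent analytic functions on a connected open subset of $\mathbb R^d$. There are partial derivatives $\Delta_1,\dots,\Delta_s$, each of order at most $s-1$, such that $\det(\Delta_ig_j)$ is not identically zero.*

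Where this determinant is nonzero, no nonzero linear combination of the $g_j$ vanishes to order $s$ or more.

**Theorem 6 (Hironaka's principalization, see [2])** *Let $\mathcal I$ be a nonzero coherent ideal sheaf on a compact connected real analytic manifold. There is a finite composition $\pi$ of blowings-up with smooth nowhere dense centers such that the pullback of $\mathcal I$ under $\pi$ is locally principal.*

A meromorphic map to projective space is locally given by analytic functions without a common factor. These are unique up to a common unit, so they generate a coherent ideal sheaf. After pulling back by $\pi$ and dividing by a local generator, they have no common zero. The map therefore extends analytically, as required in the proof of Theorem 3.
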